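# Bounded projected gradient sequences converge generically above the Hölder exponent 1 − 2/n

Claude

*Autonomous unpublished manuscript*

**Abstract.** When projected gradient descent (PGD) with Armijo backtracking minimizes a continuously differentiable function on a closed subset of $\mathbb R^n$, its accumulation points are Bouligand stationary, but its iterates need not converge. Call a linear perturbation of the objective *exceptional* if some sequence generated by PGD for the perturbed problem has an accumulation point and does not converge. If the gradient is locally Hölder continuous with exponent $\gamma\in(0,1]$, then, for every closed feasible set, the exceptional perturbations are proven to form a set of Hausdorff dimension at most $\min\{n,2(n-1)/(1+\gamma)\}$. This bound is attained for every $n\ge2$ and every $\gamma$. The exceptional set is thus null if $\gamma>1-2/n$. If $\gamma<1-2/n$, it can have positive measure, even without constraints. If $n\le2$, it is null for every continuous gradient. No Kurdyka–Łojasiewicz property, definability, or regularity of the feasible set is assumed.

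## 1. Introduction

Let $C\subseteq\mathbb R^n$ be nonempty and closed, and let $f:\mathbb R^n\to\mathbb R$. Two hypotheses on $f$ are used, the second involving an exponent $\gamma\in(0,1]$:

- **(H$_0$)** $f$ is continuously differentiable on $\mathbb R^n$;
- **(H$_\gamma$)** $f$ satisfies (H$_0$) and $\nabla f$ is $\gamma$-Hölder continuous on every bounded set.

For a vector $v\in\mathbb R^n$, called a *tilt*, consider the problem
$$\min_{x\in C}f_v(x),\qquad f_v(x):=f(x)-\langle v,x\rangle. \tag{1.1}$$

Olikier and Waldspurger [16] proved that every accumulation point of projected gradient descent (PGD, Algorithm 4.1 below) is Bouligand stationary, whatever the closed set $C$. They also showed that the whole sequence converges if it has an isolated accumulation point. Some such condition is needed, because descent methods can circle forever around a curve of stationary points of a smooth function [1, 17]. The usual remedy is a Kurdyka–Łojasiewicz (KL) inequality, which is not available for an arbitrary closed set.

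This paper asks whether nonconvergence is an accident, in the sense that an arbitrarily small random tilt removes it.

**Definition 1.1.** A tilt $v$ is *exceptional* if, for some choice of its parameters and of the initial iterate, PGD applied to (1.1) can generate an infinite sequence that has an accumulation point and does not converge. The set of exceptional tilts is denoted by $\mathcal X(f,C)$.

Thus, if $v\notin\mathcal X(f,C)$, all bounded infinite sequences generated by PGD converge to Bouligand stationary points of (1.1). The first theorem bounds the size of $\mathcal X(f,C)$.

**Theorem 1.2.** *Let $C\subseteq\mathbb R^n$ be nonempty and closed.*

1. *Under (H$_\gamma$),*
$$\dim_{\mathrm H}\mathcal X(f,C)\le\frac{2(n-1)}{1+\gamma}.$$
*In particular, $\mathcal X(f,C)$ has Lebesgue measure zero if $\gamma>1-2/n$.*
2. *If $n\le2$, then $\mathcal X(f,C)$ has Lebesgue measure zero under (H$_0$).*

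The second theorem shows that the dimension bound, the number $1-2/n$, and the restriction $n\le2$ cannot be improved. This is so already for unconstrained gradient descent with a constant step size.

**Theorem 1.3.** *Let $n\ge2$, $\gamma\in(0,1]$, $\alpha>0$, $c\in(0,1)$, and $s<s_*:=\min\{n,2(n-1)/(1+\gamma)\}$. There exist a compactly supported $f$ satisfying (H$_\gamma$), an open ball $U$, and a set $V\subseteq\mathbb R^n$ with $\dim_{\mathrm H}V>s$ such that the following holds for all $v\in V$ and $x_0\in U$. The sequence $x_{i+1}:=x_i-\alpha\nabla f_v(x_i)$ is bounded, satisfies the Armijo condition*
$$f_v(x_{i+1})\le f_v(x_i)+c\langle\nabla f_v(x_i),x_{i+1}-x_i\rangle\quad\text{for all } i, \tag{1.2}$$
*and its accumulation points form a segment of length one. If $\gamma<1-2/n$, then $V$ can be chosen with positive Lebesgue measure.*

*Moreover, some $f$ satisfying (H$_\gamma$) has $\dim_{\mathrm H}\mathcal X(f,\mathbb R^n)=s_*$.*

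In $\mathbb R^3$, for instance, a tilt drawn from a density almost surely makes all bounded sequences converge if $\gamma>1/3$, and may fail to do so if $\gamma<1/3$. For $\gamma=1-2/n$ and $n\ge3$, the exceptional set can have dimension $n$. Whether it can then have positive measure is not decided here.

Above the threshold, the distance to the limit is controlled by the remaining decrease of the objective, as it would be under a Łojasiewicz inequality.

**Theorem 1.4.** *Let $n\ge2$, let $C$ be nonempty and closed, and assume (H$_\gamma$) with $\gamma>1-2/n$. For almost every $v$, every infinite sequence generated by monotone PGD that has an accumulation point $x_*$ converges to it and satisfies*
$$\|x_i-x_*\|=O\big((f_v(x_i)-f_v(x_*))^\theta\big)\quad\text{for every }\ 0<\theta<\frac{2-n(1-\gamma)}{2(1+\gamma)}.$$

The upper bounds start from the fact that a nonconvergent sequence with an accumulation point accumulates on a continuum of stationary points. Counting stationary points excludes such a continuum for almost every tilt when $\gamma>1-1/n$ (Remark 5.3). To reach $1-2/n$, one must also use that $f_v$ is constant on the continuum. This turns the question into an incidence problem of Kakeya type.

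Section 2 collects background material and section 3 discusses earlier work. Section 4 recalls PGD and derives the inequality on which the analysis rests. Section 5 proves the first item of Theorem 1.2 and Theorem 1.4. Section 6 proves the second item of Theorem 1.2, and section 7 proves Theorem 1.3. Section 8 lists open questions.

## 2. Elements of measure theory and topology

The closed ball of center $x$ and radius $r$ is $B[x,r]$, and $C_R:=C\cap B[0,R]$. The set of points of $C$ nearest to $x$ is $P_C(x)$. Lebesgue measure is denoted by $|\cdot|$. The notation $a\lesssim b$ means $a\le\mathrm{const}\cdot b$, and each section specifies what the constant may depend on.

The following properties of Hausdorff dimension are standard [8].

- The dimension of a countable union is the supremum of the dimensions.
- If the $\varepsilon$-neighborhood of a bounded set $W\subseteq\mathbb R^n$ has measure $O(\varepsilon^{n-s})$ as $\varepsilon\to0$, then $\dim_{\mathrm H}W\le s$.
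- A self-similar subset of $\mathbb R$ made of $m$ disjoint copies of itself with ratio $r$ has dimension $\log m/\log(1/r)$.
- The dimension of a product of compact sets is at least the sum of their dimensions.

A *continuum* is a nonempty compact connected set. Three classical facts are needed; see [15] for the planar ones.

- **(T1)** Consider a sequence of finite chains of points in a fixed compact set. If the largest distance between consecutive points of a chain tends to zero, then a subsequence converges to a continuum in the Hausdorff metric.
- **(T2)** A planar continuum that meets two parallel lines contains a continuum that lies between them and meets both.
- **(T3)** If $p,p',q,q'$ lie in this cyclic order on the boundary of a closed rectangle, then every continuum in the rectangle containing $p$ and $q$ meets every one containing $p'$ and $q'$.

## 3. Convergence and genericity in the literature

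### 3.1. Accumulation points and convergence

Kanzow and Mehlitz [10] proved Mordukhovich stationarity of the accumulation points of the proximal gradient method without a Lipschitz gradient. For PGD, this was strengthened in [16] to Bouligand stationarity, and to proximal stationarity when the gradient is locally Lipschitz continuous. Kume and Yamada [12] extended proximal stationarity to the proximal gradient method, and Lapucci and Scuppa [13] obtained Bouligand stationarity for methods with momentum. These statements concern accumulation points.

Convergence of the whole sequence is known under a Łojasiewicz or KL inequality [1, 3, 9], and hence for large classes of semialgebraic problems. Those theorems apply to a given problem. Theorem 1.2 says nothing about any prescribed tilt, but it requires no structure of $C$.

### 3.2. Generic tilts

Genericity with respect to tilts was studied by Spingarn and Rockafellar [19] for smooth nonlinear programs. Drusvyatskiy and Lewis [7] treated convex and lower-$C^2$ functions. Drusvyatskiy, Ioffe, and Lewis [6] proved that a generically tilted semialgebraic problem has finitely many critical points, and Pauwels [18] showed that the critical points of generic semialgebraic problems are Bouligand stationary. For an arbitrary compact set and a continuous function, the tilts with several *global* minimizers form a set of dimension at most $n-1$, by the theorem of Anderson and Klee [2] applied to the convex conjugate. None of these results covers the stationary points of a problem with an arbitrary closed feasible set.

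### 3.3. Origin of the techniques

Proposition 4.3 is a quantitative version of the idea behind [16, Propositions 5.2 and 5.3]. Its limiting form involves Hölder subgradients in the sense of Borwein and Preiss [4]. Proposition 5.1 uses Minty's parametrization [14] at a single scale, and covers almost stationary points in the spirit of Yomdin [21]. Proposition 5.2 adapts the second-moment argument of Kaufman [11] and Córdoba [5]. The nested sets of section 7 follow the pattern of Whitney's counterexample to the Sard property [20].

## 4. The PGD algorithm

The algorithm is that of [16]. Its parameters are $0<\underline\alpha\le\overline\alpha$, $\beta,c\in(0,1)$, and a rule defining reference values $\mu_i$:

- the "max" rule, $\mu_i:=\max\{f_v(x_j)\mid\max\{0,i-l\}\le j\le i\}$, for an integer $l\ge0$; or
- the "average" rule, $\mu_i:=(1-p)\mu_{i-1}+pf_v(x_i)$, with $\mu_{-1}:=f_v(x_0)$ and $p\in(0,1]$.

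PGD is *monotone* if $l=0$ or $p=1$. Under both rules, $\mu_i\ge f_v(x_i)$.

**Algorithm 4.1 (PGD).** Start from $x_0\in C$. For $i=0,1,\dots$, stop if $x_i$ is Bouligand stationary, that is, if $\langle\nabla f_v(x_i),w\rangle\ge0$ for every $w$ in the tangent cone to $C$ at $x_i$. Otherwise:

1. Choose $\alpha\in[\underline\alpha,\overline\alpha]$ and $y\in P_C(x_i-\alpha\nabla f_v(x_i))$.
2. While $f_v(y)>\mu_i+c\langle\nabla f_v(x_i),y-x_i\rangle$, replace $\alpha$ with $\beta\alpha$ and choose a new $y\in P_C(x_i-\alpha\nabla f_v(x_i))$.
3. Set $x_{i+1}:=y$.

Only infinite sequences are considered from now on. If $x,z\in C$ and $y\in P_C(x-\alpha g)$, then expanding $\|y-x+\alpha g\|^2\le\|z-x+\alpha g\|^2$ gives
$$\langle g,x-z\rangle-\frac{\|z-x\|^2}{2\alpha}\le\langle g,x-y\rangle-\frac{\|y-x\|^2}{2\alpha}. \tag{4.1}$$
Taking $z=x=x_i$ yields
$$\Delta_i:=\langle\nabla f_v(x_i),x_i-x_{i+1}\rangle\ge\frac{\|x_{i+1}-x_i\|^2}{2\overline\alpha}. \tag{4.2}$$

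**Proposition 4.2** (from [16])**.** *Assume (H$_0$) and let $(x_i)$ be generated by PGD. If a subsequence $(x_{i_k})$ converges to $x$, then so does $(x_{i_k+1})$. Moreover, $f_v$ takes the same value at all accumulation points.*

*Proof.* The first statement is [16, Proposition 5.4]. For the "average" rule, $(f_v(x_i))$ converges whenever there is an accumulation point [16, Proposition 4.7]. For the "max" rule, $(\mu_i)$ is nonincreasing [16, Proposition 4.6]. Applying the first statement $l$ times gives $\mu_{i_k+l}\to f_v(x)$, so $f_v(x)=\lim_i\mu_i$. ∎

For every integer $L\ge1$, fix a modulus of continuity $\omega_L$ of $\nabla f$ on $B[0,L]$. It is chosen continuous, concave, and nondecreasing on $[0,\infty)$, with $\omega_L(0)=0$ and $\omega_L(r)\ge r$ for $r\le2L$. By concavity, $r/\omega_L(r)$ is nondecreasing. Under (H$_\gamma$), $\omega_L(r)$ is chosen as a multiple of $r^\gamma$. For all $x,y\in B[0,L]$ and all $v$,
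$$|f_v(y)-f_v(x)-\langle\nabla f_v(x),y-x\rangle|\le\omega_L(\|y-x\|)\|y-x\|. \tag{4.3}$$

**Proposition 4.3.** *Assume (H$_0$). Fix the parameters of PGD and $R\ge1$. For every sufficiently large integer $L$, every $v\in B[0,R]$, every iterate $x_i\in C_R$, and every $z\in C_R$,*
$$f_v(z)\ge f_v(x_i)-\Delta_i-L\,\omega_L(\|z-x_i\|)\|z-x_i\|. \tag{4.4}$$

*Proof.* Write $x:=x_i$ and $g:=\nabla f_v(x)$. By (4.1), every trial point lies within $2\overline\alpha\|g\|$ of $x$. Hence $B[0,L]$ contains $C_R$ and all trial points if $L$ is large enough, uniformly in $x$ and $v$. Write $\omega:=\omega_L$, assume that $s:=\|z-x\|>0$, and set
$$A:=\max\Big\{\frac2{1-c},\frac1{\underline\alpha}\Big\},\qquad\alpha_*:=\frac{s}{A\,\omega(s)}\le\underline\alpha.$$
The first step size tried at iteration $i$ exceeds $\beta\alpha_*$. Let $\alpha$ be the last one tried that exceeds $\beta\alpha_*$, and let $y$ be its trial point. By (4.1),
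$$\langle g,x-z\rangle\le\langle g,x-y\rangle+\frac A{2\beta}\,\omega(s)s.$$

If $y$ is accepted, then $\langle g,x-y\rangle=\Delta_i$.

If $y$ is rejected, then $\beta\alpha$ is tried, so $\alpha\le\alpha_*$. Let $r:=\|y-x\|$. The rejection, the inequality $\mu_i\ge f_v(x)$, and (4.3) give
$$(1-c)\langle g,x-y\rangle<\omega(r)r.$$
In particular $r>0$. Since $r^2\le2\alpha\langle g,x-y\rangle$, it follows that $r/\omega(r)<2\alpha/(1-c)\le s/\omega(s)$. Thus $r<s$ and $\langle g,x-y\rangle<\omega(s)s/(1-c)$.

In both cases, (4.3) applied to $x$ and $z$ yields (4.4), provided that $L\ge1+\frac1{1-c}+\frac A{2\beta}$. ∎

**Corollary 4.4.** *Assume (H$_0$) and let $v\in\mathcal X(f,C)$. There exist integers $R,L\ge2$ with $\|v\|\le R-1$ and a continuum $\Gamma\subseteq C_R$ such that:*

1. *the projection of $\Gamma$ on some coordinate axis has length at least $1/R$;*
2. *$f_v$ is constant on $\Gamma$;*
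3. *$f_v(z)\ge f_v(x)-L\,\omega_L(\|z-x\|)\|z-x\|$ for all $x\in\Gamma$ and $z\in C_R$.*

*Proof.* Let $(x_i)$ be a nonconvergent sequence generated by PGD, with $x_{i_k}\to\bar x$. For some $r>0$, infinitely many iterates lie outside $B[\bar x,r]$. Consider the chain of iterates from index $i_k$ up to the first subsequent exit from this ball. By Proposition 4.2 and compactness, the lengths of the steps that start in the ball tend to zero. By (T1), a subsequence of the chains converges to a continuum $\Gamma$.

This continuum consists of accumulation points, and it contains $\bar x$ and a point at distance $r$ from $\bar x$. Choose $R$ so large that the first item holds and $\Gamma\cup\{v\}\subseteq B[0,R-1]$. The second item follows from Proposition 4.2. By the same proposition, $\Delta_i\to0$ along every convergent subsequence, so the third item is the limit of (4.4). ∎

## 5. Convergence analysis for a locally Hölder continuous gradient

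This section assumes (H$_\gamma$). After enlarging the integer $L$, the last term in (4.4) and in Corollary 4.4 can be replaced with $L\|z-x\|^{1+\gamma}$, where $x=x_i$ in the case of (4.4).

Fix integers $R,L\ge2$. For $\delta\in(0,1]$, define the compact set of almost stationary pairs
$$\Lambda_\delta:=\big\{(x,v)\in C_R\times B[0,R]\ \big|\ f_v(z)\ge f_v(x)-L\|z-x\|^{1+\gamma}-L\delta^{1+\gamma}\ \ \forall z\in C_R\big\}.$$
In sections 5.1–5.3, implied constants depend only on $n$, $\gamma$, $R$, and $L$.

The proof has three parts. The first covers $\Lambda_\delta$ by few small cells. The second shows that few tilts have many almost stationary points at a common level. The third deduces the dimension bound.

### 5.1. First part: covering the almost stationary pairs

**Proposition 5.1.** *The set $\Lambda_\delta$ is the union of $O(\delta^{-n})$ compact sets, called cells, such that any two pairs $(x,v)$ and $(x',v')$ in the same cell satisfy*
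$$\|x-x'\|\le2\delta,\qquad\|v-v'\|\le24L\delta^\gamma,\qquad|f_v(x)-f_v(x')|\le53L\delta^{1+\gamma}.$$

*Proof.* Let $\tau:=\delta^{1-\gamma}/(8L)$. The map $(x,v)\mapsto x+\tau v$ sends $\Lambda_\delta$ into $B[0,2R]$. Cover this ball by $O(\delta^{-n})$ closed cubes of diameter $\delta$, and define the cells as their preimages in $\Lambda_\delta$.

Take two pairs in one cell and let $r:=\|x-x'\|$. Adding their defining inequalities, with $z=x'$ and $z=x$ respectively, gives
$$\langle v-v',x-x'\rangle\ge-2L(r^{1+\gamma}+\delta^{1+\gamma}).$$
If $r\ge\delta$, then
$$\delta r\ge\langle x-x'+\tau(v-v'),x-x'\rangle\ge r^2-4L\tau r^{1+\gamma}\ge r^2/2.$$
Hence $r\le2\delta$ in all cases. It follows that $\tau\|v-v'\|\le3\delta$, which is the second bound.

The defining inequalities now give $f_v(x')-f_v(x)\ge-5L\delta^{1+\gamma}$ and
$$f_v(x')-f_v(x)=f_{v'}(x')-f_{v'}(x)+\langle v'-v,x'-x\rangle\le5L\delta^{1+\gamma}+48L\delta^{1+\gamma}.\qquad∎$$

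### 5.2. Second part: almost stationary points at a common level

Let $\pi(x)$ be the first coordinate of $x$, and $e_1$ the first basis vector. For a level $a\in\delta^{1+\gamma}\mathbb Z$, an integer $k$, and a cell $S$, define
$$V(a,k,S):=\big\{v\ \big|\ \exists x:\ (x,v)\in S,\ \ \pi(x)\in[k\delta,(k+1)\delta],\ \ |f_v(x)-a|\le\delta^{1+\gamma}\big\}.$$
These sets are compact, and finitely many of them are nonempty. Let
$$N_\delta(v):=\max_a\ \#\Big\{k\ \Big|\ v\in\bigcup_SV(a,k,S)\Big\}.$$
Thus $N_\delta(v)$ counts the slabs of width $\delta$ that contain an almost stationary point at a common level. Note that $N_\delta(v)\lesssim1/\delta$.

**Proposition 5.2.** *For all $\delta\in(0,1]$ and $N>0$,*
$$|\{v\mid N_\delta(v)\ge N\}|\lesssim N^{-2}\,\delta^{-n(1-\gamma)}\log(2/\delta).$$

*Proof.* We may assume that $N$ is an integer. Let $V:=\{v\mid N_\delta(v)\ge N\}$. For every $v\in V$, select a level $a(v)$ and $N$ pairs $(k,S)$, with distinct values of $k$, such that $v\in V(a(v),k,S)$. Taking the first admissible selection in a fixed finite list makes the selection Borel measurable. Let $E_{k,S}$ be the set of all $v\in V$ that select $(k,S)$. Then
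$$\sum_{k,S}|E_{k,S}|=N|V|. \tag{5.1}$$

By Proposition 5.1, each cell is compatible with $O(1)$ values of $k$, so $O(\delta^{-n})$ of the sets $E_{k,S}$ are nonempty. Each has diameter $O(\delta^\gamma)$, so its projection on $e_1^\perp$ has measure $O(\delta^{\gamma(n-1)})$. Apply the Cauchy–Schwarz inequality first to the sum (5.1), and then to the integral over $e_1^\perp$ of the lengths of the sections of $E_{k,S}$. This gives
$$N^2|V|^2\lesssim\delta^{-n}\,\delta^{\gamma(n-1)}\int_V\int_{\mathbb R}m(v,s)\,ds\,dv, \tag{5.2}$$
where $m(v,s)$ is the number of pairs $(k,S)$ selected by both $v$ and $v':=v+se_1$.

Suppose that $s\ne0$ and that both tilts select $(k,S)$, with corresponding points $x$ and $x'$. By Proposition 5.1, $|s|\lesssim\delta^\gamma$ and
$$\begin{aligned}a(v)-a(v')&=f_v(x)-f_{v'}(x')+O(\delta^{1+\gamma})\\&=f_v(x')-f_{v'}(x')+O(\delta^{1+\gamma})\\&=s\,\pi(x')+O(\delta^{1+\gamma})=sk\delta+O(\delta^{1+\gamma}).\end{aligned}$$
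The left-hand side does not depend on $(k,S)$. Hence $k$ is confined to an interval of length $O(\delta^\gamma/|s|)$. Since $v$ selects at most one cell for each $k$,
$$m(v,s)\lesssim\min\{1/\delta,\ \delta^\gamma/|s|\},$$
and $m(v,s)=0$ unless $|s|\lesssim\delta^\gamma$. Therefore $\int m(v,s)\,ds\lesssim\delta^\gamma\log(2/\delta)$. Substituting this into (5.2) completes the proof. ∎

**Remark 5.3.** Bounding each term of (5.1) by $O(\delta^{n\gamma})$ gives only $|V|\lesssim N^{-1}\delta^{-n(1-\gamma)}$. For $N$ of order $1/\delta$, this tends to zero if $\gamma>1-1/n$. The common level provides the second factor $1/N$.

### 5.3. Third part: proof of the first item of Theorem 1.2

Let $W$ be the set of all $v\in B[0,R-1]$ for which there is a continuum $\Gamma\subseteq C_R$ such that $\pi(\Gamma)$ has length at least $1/R$, $f_v$ is constant on $\Gamma$, and
$$f_v(z)\ge f_v(x)-L\|z-x\|^{1+\gamma}\quad\text{for all }x\in\Gamma,\ z\in C_R.$$
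By Corollary 4.4, $\mathcal X(f,C)$ is covered by the countably many sets obtained in this way as $R$, $L$, and the coordinate axis vary. It suffices to bound $\dim_{\mathrm H}W$.

Let $v\in W$ and $\|v'-v\|\le\varepsilon:=\delta^{1+\gamma}/(2R)$. The oscillation of $f_{v'}-f_v$ on $C_R$ is at most $\delta^{1+\gamma}$. Hence $(x,v')\in\Lambda_\delta$ for all $x\in\Gamma$. Moreover, $f_{v'}(\Gamma)$ lies in a closed interval of length $\delta^{1+\gamma}$, and this interval contains a level $a$. As $\pi(\Gamma)$ is an interval, $N_\delta(v')\ge1/(R\delta)$.

By Proposition 5.2, the $\varepsilon$-neighborhood of $W$ therefore has measure $O(\delta^{2-n(1-\gamma)}\log(2/\delta))$. Consequently,
$$\dim_{\mathrm H}W\le n-\frac{2-n(1-\gamma)}{1+\gamma}=\frac{2(n-1)}{1+\gamma}.$$
This number is less than $n$ exactly when $\gamma>1-2/n$. ∎

### 5.4. Proof of Theorem 1.4

Let $\kappa_*:=1-n(1-\gamma)/2$. The assumptions give $0<\kappa_*\le\gamma$. For $\kappa\in(0,\kappa_*)$, Proposition 5.2 yields
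$$|\{v\mid\delta N_\delta(v)\ge\delta^\kappa\}|\lesssim\delta^{2(\kappa_*-\kappa)}\log(2/\delta),$$
which is summable over dyadic $\delta$. By the Borel–Cantelli lemma, almost every $v$ has the following property. For all $R$ and $L$, every coordinate axis, and every rational $\kappa\in(0,\kappa_*)$,
$$\delta N_\delta(v)<\delta^\kappa\quad\text{for all sufficiently small dyadic }\delta. \tag{5.3}$$

Fix such a $v$ outside the null set $\mathcal X(f,C)$. A monotone sequence with an accumulation point $x_*$ then converges to $x_*$. Choose $R$ such that $B[0,R]$ contains $v$ and all iterates. Then choose $L\ge1/c$ large enough for the Hölder form of (4.4).

Let $r_i:=f_v(x_i)-f_v(x_*)$. The Armijo condition gives $\sum_{j\ge i}\Delta_j\le r_i/c$. If $r_i=0$, then $x_i=x_*$ by (4.2). Otherwise, for large $i$, choose a dyadic $\delta$ with $(\delta/2)^{1+\gamma}<r_i\le\delta^{1+\gamma}$. For all $j\ge i$, (4.4) shows that $(x_j,v)\in\Lambda_\delta$, and the values $f_v(x_j)$ lie in one interval of length $\delta^{1+\gamma}$. The tail $(x_j)_{j\ge i}$ thus meets at most $N_\delta(v)$ slabs.

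The projections of the segments $[x_j,x_{j+1}]$, $j\ge i$, cover the open interval between $\pi(x_i)$ and $\pi(x_*)$. The segments of length at most $\delta$ project into a set of measure at most $3\delta N_\delta(v)$. By (4.2), the others have total length at most
$$\frac1\delta\sum_{j\ge i}\|x_{j+1}-x_j\|^2\le\frac{2\overline\alpha r_i}{c\delta}\le\frac{2\overline\alpha}c\,\delta^\gamma.$$
Applying this to every coordinate and using (5.3) gives $\|x_i-x_*\|=O(\delta^\kappa)=O(r_i^{\kappa/(1+\gamma)})$. Since $\kappa$ can be arbitrarily close to $\kappa_*$, the theorem follows. ∎

## 6. Convergence analysis for a continuous gradient in dimension at most two

This section proves the second item of Theorem 1.2. If $n=1$ and $v$ is exceptional, then, by Corollary 4.4, $f$ is affine with slope $v$ on a nondegenerate interval. There are at most countably many such slopes.

Let $n=2$. An arbitrary modulus of continuity cannot absorb the logarithm of Proposition 5.2. Instead, the proof uses the fact that the continua attached to different tilts cannot cross.

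**Reduction.** By Corollary 4.4 and (T2), $\mathcal X(f,C)$ is a countable union of sets $W$ of the following kind, up to an exchange of the coordinates. The integers $R$ and $L$, the function $\omega:=L\omega_L$, and rationals $t_0<t_1$ are fixed. Every $v=(v_1,v_2)\in W$ lies in $B[0,R]$ and has a continuum $\Gamma_v\subseteq C_R\cap([t_0,t_1]\times\mathbb R)$ that satisfies items 2 and 3 of Corollary 4.4 and contains two points
$$p_v=(t_0,a_v),\qquad q_v=(t_1,b_v).$$
It suffices to show that $W$ is null. For $v,v'\in W$, $x\in\Gamma_v$, and $x'\in\Gamma_{v'}$, adding two instances of item 3 gives
$$\langle v-v',x-x'\rangle\ge-2\,\omega(\|x-x'\|)\|x-x'\|. \tag{6.1}$$

**The continua are ordered.** We claim that
$$(a_v-a_{v'})(b_v-b_{v'})\ge0\quad\text{whenever }v_2\ne v_2'. \tag{6.2}$$
Otherwise, for all small $\lambda>0$, the translates $\Gamma_v+(0,\lambda v_2)$ and $\Gamma_{v'}+(0,\lambda v_2')$ meet, by (T3). There are then $x\in\Gamma_v$ and $x'\in\Gamma_{v'}$ with $x-x'=-\lambda(0,v_2-v_2')$. By (6.1), $|v_2-v_2'|\le2\omega(\lambda|v_2-v_2'|)$, which is false for small $\lambda$.

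**Covering $W$.** For $\delta\in(0,1]$, let
$$\tau:=\frac{\delta}{4\omega(\delta)}\le\frac14,\qquad z_v:=a_v+b_v+\tau v_2.$$
Since $|z_v|\le3R$, the set $W$ splits into $O(1/\delta)$ groups in each of which $z_v$ varies by at most $\delta$.

Let $v$ and $v'$ belong to one group, with $v_2\ne v_2'$. Exchanging them if necessary, assume that $r:=(a_v-a_{v'})+(b_v-b_{v'})\ge0$. By (6.2), both differences lie in $[0,r]$. If $r\ge\delta$, then one of them is positive, and (6.1) gives
$$v_2-v_2'\ge-2\omega(r)\ge-2r\,\omega(\delta)/\delta.$$
In that case $\delta\ge z_v-z_{v'}\ge r/2$. Thus $r\le2\delta$ in all cases, and we obtain the symmetric estimates
$$|a_v-a_{v'}|\le2\delta,\qquad|b_v-b_{v'}|\le2\delta,\qquad|v_2-v_2'|\le3\delta/\tau=12\,\omega(\delta).$$

Item 3 of Corollary 4.4 now yields $f_v(p_{v'})-f_v(p_v)\ge-4\delta\omega(\delta)$ and
$$f_v(p_{v'})-f_v(p_v)=f_{v'}(p_{v'})-f_{v'}(p_v)+(v_2'-v_2)(a_{v'}-a_v)\le28\,\delta\omega(\delta).$$
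The same bounds hold with $q$ in place of $p$. Since $f_v(p_v)=f_v(q_v)$ and $f_{v'}(p_{v'})=f_{v'}(q_{v'})$,
$$|\langle v-v',q_{v'}-p_{v'}\rangle|=|f_v(q_{v'})-f_v(p_{v'})|\le56\,\delta\omega(\delta).$$

Fix $v'$ in a group. Every other member lies on the line $v_2=v_2'$, or in the parallelogram defined by the last inequality and by $|v_2-v_2'|\le12\omega(\delta)$. This parallelogram has area $O(\delta\omega(\delta)^2/(t_1-t_0))$. Summing over the groups shows that $W$ has outer measure $O(\omega(\delta)^2)$, which tends to zero with $\delta$. ∎

## 7. Examples attaining the bounds

This section proves Theorem 1.3. Dividing $f$ and the tilts by $\alpha$ reduces the problem to $\alpha=1$, in which case (1.2) reads
$$f_v(x_{i+1})\le f_v(x_i)-c\|x_{i+1}-x_i\|^2. \tag{7.1}$$
We may also assume that $\gamma$ is rational. Indeed, a small increase of an irrational $\gamma$ preserves the strict inequalities in the statement and strengthens (H$_\gamma$).

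Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$. The iterates will travel back and forth between $t=0$ and $t=1$, each time in a thinner tube. At the end of each passage, their position reveals one more digit of the tilt, and $f$ sends them to the tube reserved for that digit.

### 7.1. The tilts

Let $M\ge25$ be a large integer such that $M^\gamma$ is an integer. For $j\ge0$, set
$$\delta_j:=M^{-j},\qquad\rho_j:=\delta_j^\gamma,\qquad\varepsilon_j:=\rho_j\delta_j,\qquad A_j:=\operatorname{diag}(\varepsilon_j,\rho_j,\dots,\rho_j).$$
Then $\delta_j^2\le\varepsilon_j\le\delta_j\le\rho_j$ and $A_{j+1}=A_jA_1$.

The cube $[-1,1]^n$ is tiled by $M^{1+n\gamma}$ boxes $Q_d:=d+A_1[-1,1]^n$, whose centers $d$ are called *digits*. Below we choose a set $\mathcal D$ of digits, a number $\eta\in(0,1]$, and compact sets $Q_{d,j}\subseteq Q_d$ such that
$$\#\mathcal D\le(M/20)^{n-1},\qquad\operatorname{dist}(Q_{d,j},Q_{d',j})\ge\eta_j:=\eta\,\delta_j^{(1-\gamma)/2}\quad\text{for distinct }d,d'\in\mathcal D. \tag{7.2}$$

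For words $\sigma$ over $\mathcal D$, define $v_\emptyset:=0$ and $v_{\sigma d}:=v_\sigma+A_jd$, where $j$ is the length of $\sigma$. Let $V$ be the set of all $v$ for which there is an infinite word $d_1d_2\cdots$ with
$$A_j^{-1}(v-v_{d_1\cdots d_j})\in Q_{d_{j+1},j}\quad\text{for all }j\ge0. \tag{7.3}$$

**Case $\gamma<1-2/n$.** Here $1+n\gamma<n-1$, so for large $M$ all digits can be included in $\mathcal D$. Let $Q_{d,j}$ consist of the points of $Q_d$ at distance at least $\eta_j$ from its boundary. Condition (7.3) at index $j$ removes at most a fraction $nM^{1+\gamma}\eta_j$ of $[-1,1]^n$. These fractions are summable, and their sum is less than one if $\eta$ is small. Then $|V|>0$.

**Case $\gamma\ge1-2/n$.** Here $(n-1)(1-\gamma)\le1+\gamma$. Choose $\lceil M^{(n-1)(1-\gamma)}/3\rceil$ pairwise nonadjacent intervals of the tiling in the first coordinate, and $\lfloor M^\gamma/20\rfloor$ in each other coordinate. Let $\mathcal D$ consist of the centers of the product boxes, and set $Q_{d,j}:=Q_d$ and $\eta:=M^{-1-\gamma}$. Then (7.2) holds and $V$ is a product of $n$ self-similar sets. As $M\to\infty$, the sum of their dimensions tends to
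$$\frac{(n-1)(1-\gamma)}{1+\gamma}+(n-1)=\frac{2(n-1)}{1+\gamma}.$$
Hence $\dim_{\mathrm H}V>s$ for large $M$.

From now on, $M$ and $\eta$ are fixed. Implied constants may depend on $n$, $\gamma$, $c$, $M$, and $\eta$, but not on $j$, on the word, or on the tilt.

### 7.2. One passage

The next proposition moves a point from about $0$ to about $1$. At the end of the passage, it magnifies a tilt of size $\varepsilon$ into a displacement of size $\delta$.

**Proposition 7.1.** *Let $0<\delta^2\le\varepsilon\le\delta\le1$. There exist $h:\mathbb R\to\mathbb R$ with a $2$-Lipschitz derivative, an integer $P\ge1$, and numbers $\tau=1+O(\delta)$ and $w\in[\delta,4\delta]$ with the following properties.*

1. *$|h(t)|\lesssim\varepsilon(1+|t|)$ and $|h'(t)|\lesssim\delta$ for all $t$, and $h'$ is affine on $[\tau-w,\tau+w]$.*
2. *For every $\xi\in[-1,1]$, the sequence defined by $t_0:=\varepsilon\xi$ and $t_{k+1}:=t_k-h'(t_k)+\varepsilon\xi$ satisfies $t_P=\tau+w\xi$.*
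3. *For $k<P$, one has $t_k\le\tau-3w$, $\ 0<t_{k+1}-t_k\lesssim\delta$, and*
$$h(t_{k+1})-h(t_k)-\varepsilon\xi(t_{k+1}-t_k)\le-c(t_{k+1}-t_k)^2.$$

*Proof.* Let $K:=\max\{12,2/(1-c)\}$, $N:=\lceil1/(K\varepsilon)\rceil$, and $T:=(N-\frac12)K\varepsilon$. Let $m\ge1$ be the smallest integer with $2^m\varepsilon\ge\delta$, so that $2^m\varepsilon\le2\delta$. Set
$$P:=N+m,\qquad\tau:=NK\varepsilon+\tfrac32(2^m-1)K\varepsilon,\qquad w:=(2^{m+1}-1)\varepsilon.$$
Then $\tau=1+O(\delta)$, $w\in[\delta,4\delta]$, and $T<\tau-w<\tau+w\le T+O(\delta)$.

Let $\zeta$ be the odd function with $\zeta(r)=\max\{0,\min\{r,2-r\}\}$ for $r\ge0$, and let
$$z(t):=\varepsilon\sum_{k=0}^{N-1}\zeta(t/\varepsilon-kK).$$
The summands have disjoint supports, all to the left of $T$. Let $u$ vanish on $(-\infty,T]$, increase with slope $1$ on $[T,\tau+w]$, and then decrease with slope $-1$ until it reaches zero, where it stays. Define $h$ by
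$$h(0):=0,\qquad h':=-K\varepsilon+z-u.$$
Both $z$ and $u$ are $1$-Lipschitz. The first item follows from $|z|\le\varepsilon$, $0\le u\lesssim\delta$, and $\int u\lesssim\delta^2\le\varepsilon$.

Write $s_k:=t_{k+1}-t_k$. If $k<N$ and $t_k=kK\varepsilon+\varepsilon\xi$, then $h'(t_k)=-K\varepsilon+\varepsilon\xi$, so $s_k=K\varepsilon$. By induction, $t_N=NK\varepsilon+\varepsilon\xi$.

For $t_k\in[T,\tau+w]$, one has $s_k=K\varepsilon+(t_k-T)+\varepsilon\xi$. Thus $s_N=(\frac32K+2\xi)\varepsilon$, and the steps then double. By induction,
$$t_{N+i}=t_N+(2^i-1)s_N\le\tau+w\quad\text{for }0\le i\le m,$$
and $t_P=\tau+w\xi$. All steps are at least $K\varepsilon$ and at most $O(\delta)$. The last one satisfies $s_{P-1}\ge2^{m-1}(\frac32K-2)\varepsilon\ge4w$, so $t_{P-1}\le\tau-3w$.

Finally, $u$ is nondecreasing up to $\tau+w$. Hence, for $k<P$ and $t\in[t_k,t_{k+1}]$,
$$h'(t)-\varepsilon\xi\le h'(t_k)-\varepsilon\xi+2\varepsilon=-s_k+2\varepsilon\le-(1-2/K)s_k\le-cs_k.$$
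Integrating over $[t_k,t_{k+1}]$ gives the last inequality. ∎

Apply Proposition 7.1 with $(\delta,\varepsilon)=(\delta_j,\varepsilon_j)$, and put $w_j:=w$.

- For even $j$, set $h_j:=h$, $\tau_j:=\tau$, and $o_j:=0$.
- For odd $j$, set $h_j(t):=h(1-t)$, $\tau_j:=1-\tau$, and $o_j:=1$, and use the proposition with $-\xi$ in place of $\xi$.

In both cases, the iteration $t\mapsto t-h_j'(t)+\varepsilon_j\xi$ leads from $o_j+\varepsilon_j\xi$ to $\tau_j+w_j\xi$, and each of its steps satisfies the descent inequality of item 3 with $h_j$ in place of $h$. All points before the last are at distance at least $3w_j$ from $\tau_j$, and $\tau_j=o_{j+1}+O(\delta_j)$.

### 7.3. The function

**Tubes.** Let $Y(y,r)$ be the closed cube in $\mathbb R^{n-1}$ of center $y$ and half-side $r$, and let $e$ be a coordinate vector of $\mathbb R^{n-1}$. To every word $\sigma$ of length $j$ we attach a cube $Y_\sigma:=Y(y_\sigma,10\delta_j)$, starting from $y_\emptyset:=0$. The cubes $Y_{\sigma d}$, $d\in\mathcal D$, are placed disjointly inside $Y(y_\sigma+5\delta_je,\delta_j)$. This is possible by (7.2), because $\lfloor M/11\rfloor\ge M/20$. In particular,
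$$Y_{\sigma d}\subseteq Y(y_\sigma,7\delta_j)\setminus Y(y_\sigma,3\delta_j). \tag{7.4}$$

Define affine functions with $\nabla\ell_\sigma=v_\sigma$ by
$$\ell_\emptyset:=0,\qquad\ell_{\sigma d}(x):=\ell_\sigma(x)+\langle A_jd,\,x-(0,y_\sigma)\rangle.$$
Fix a bounded open interval $I$ that contains the closure of the set of all values of $t$ visited in the passages. On $I\times Y_\sigma$, the difference $\ell_{\sigma d}-\ell_\sigma$ is $O(\varepsilon_j)$ and its gradient is $O(\rho_j)$.

**Switching between tubes.** For $\xi=(\xi_1,\hat\xi)\in\mathbb R\times\mathbb R^{n-1}$, define the start and the end of the passage attached to $\sigma$:
$$S_\sigma(\xi):=(o_j+\varepsilon_j\xi_1,\ y_\sigma+\delta_j\hat\xi),\qquad E_\sigma(\xi):=(\tau_j+w_j\xi_1,\ y_\sigma+\delta_j\hat\xi).$$
For $d\in\mathcal D$, we look for a function $q_{\sigma d}$ such that, for all $\xi\in[-1,1]^n$,
$$\nabla q_{\sigma d}(E_\sigma(\xi))=E_\sigma(\xi)-S_{\sigma d}\big(A_1^{-1}(\xi-d)\big)-\big(h_j'(\tau_j+w_j\xi_1)-\varepsilon_j\xi_1,\ 0\big). \tag{7.5}$$
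The $i$th component of the right-hand side is an affine function of $\xi_i$ alone, with coefficients $O(\delta_j)$. The linear part of $E_\sigma$ is diagonal, with entries in $[\delta_j,4\delta_j]$. Hence (7.5) is satisfied by a quadratic polynomial. With a suitable additive constant, it satisfies on $E_\sigma([-2,2]^n)$
$$q_{\sigma d}\le0,\qquad|q_{\sigma d}|\lesssim\delta_j^2,\qquad\|\nabla q_{\sigma d}\|\lesssim\delta_j,\qquad\|\nabla^2q_{\sigma d}\|\lesssim1.$$

By (7.2), for each $j$ there are smooth functions $\psi_{d,j}:\mathbb R^n\to[0,1]$, $d\in\mathcal D$, with disjoint supports in $(-2,2)^n$, equal to one near $Q_{d,j}$, and with derivatives of order $k\le2$ bounded by $O(\eta_j^{-k})$. Set
$$G_\sigma:=\sum_{d\in\mathcal D}(\psi_{d,j}\circ E_\sigma^{-1})\,q_{\sigma d}.$$
Then $G_\sigma\le0$ and
$$|G_\sigma|\lesssim\varepsilon_j,\qquad\|\nabla G_\sigma\|\lesssim\delta_j/\eta_j\lesssim\rho_j,\qquad\|\nabla^2G_\sigma\|\lesssim\eta_j^{-2}\lesssim\rho_j/\delta_j.$$

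**Assembly.** Let $\chi,\tilde\chi:\mathbb R^{n-1}\to[0,1]$ be smooth. The first equals one on $Y(0,7)$ and is supported in the interior of $Y(0,10)$. The second equals one on $Y(0,2)$ and is supported in $Y(0,3)$. Let $H>0$ be a constant, to be fixed in section 7.4. Denote by $\sigma^-$ the word $\sigma$ without its last digit, with $\ell_{\emptyset^-}:=0$. On $I\times\mathbb R^{n-1}$, define
$$F_\sigma:=\chi\Big(\frac{y-y_\sigma}{\delta_j}\Big)(\ell_\sigma-\ell_{\sigma^-})+\tilde\chi\Big(\frac{y-y_\sigma}{\delta_j}\Big)\Big(H\varepsilon_j+h_j(t)+\frac{\rho_j}{2\delta_j}\|y-y_\sigma\|^2\Big)+G_\sigma.$$
Let $F_j$ be the sum of $F_\sigma$ over the words of length $j$, and let $F:=\sum_{j\ge0}F_j$.

**Proposition 7.2.** *For every $H$, the function $F$ has a $\gamma$-Hölder continuous gradient on $I\times\mathbb R^{n-1}$. On $I\times Y(y_\sigma,2\delta_j)$,*
$$F=\ell_\sigma+H\varepsilon_j+h_j(t)+\frac{\rho_j}{2\delta_j}\|y-y_\sigma\|^2+G_\sigma. \tag{7.6}$$

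*Proof.* In this proof, constants may also depend on $H$. On $I\times Y_\sigma$, the two functions multiplied by the cutoffs are $O(\varepsilon_j)$, and their gradients are $O(\rho_j)$ and $O(\rho_j/\delta_j)$-Lipschitz. Since $\varepsilon_j=\rho_j\delta_j$, multiplication by a cutoff at scale $\delta_j$ preserves these three bounds. They also hold for $G_\sigma$. The $F_\sigma$ of a given length have disjoint supports, so the bounds hold for $F_j$. Thus the series converges in $C^1$.

If $\gamma<1$, then, with $r:=\|x-x'\|$,
$$\|\nabla F(x)-\nabla F(x')\|\lesssim\sum_{j\ge0}\min\{\delta_j^\gamma,\ r\delta_j^{\gamma-1}\}\lesssim r^\gamma.$$
If $\gamma=1$, observe that, by (7.4), $F_j$ is affine on every set $I\times Y_{\sigma d}$ with $\sigma$ of length $j$, and that these sets contain the supports of all later terms. At almost every point, at most one $F_j$ therefore has a nonzero Hessian. The gradients of the partial sums are then uniformly Lipschitz continuous, and so is $\nabla F$.

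On $I\times Y(y_\sigma,2\delta_j)$, the only terms that can be nonzero belong to $\sigma$ and its prefixes. By (7.4), a proper prefix $\sigma'$ contributes $\ell_{\sigma'}-\ell_{(\sigma')^-}$. The affine terms telescope, which gives (7.6). ∎

### 7.4. Proof of Theorem 1.3

Let $v\in V$, and let $d_1d_2\cdots$ be a word satisfying (7.3). For $j\ge0$, put
$$\sigma:=d_1\cdots d_j,\qquad d:=d_{j+1},\qquad\xi:=A_j^{-1}(v-v_\sigma)\in Q_{d,j}.$$
Write $F_v:=F-\langle v,\cdot\rangle$. By (7.6), at every point $x=(t,y_\sigma+\delta_j\hat\xi)$ with $t\in I$,
$$\nabla F_v(x)=\big(h_j'(t)-\varepsilon_j\xi_1,\ 0\big)+\nabla G_\sigma(x). \tag{7.7}$$
Indeed, the gradient $\rho_j\hat\xi$ of the quadratic term cancels the last $n-1$ components of $v_\sigma-v$.

**The passage.** Start gradient descent on $F_v$, with step size one, from $S_\sigma(\xi)$. The function $G_\sigma$ vanishes where $|t-\tau_j|\ge2w_j$. By (7.7) and section 7.2, $y$ stays constant and the iterates reach $E_\sigma(\xi)$. Each of these steps satisfies (7.1), by item 3 of Proposition 7.1. For the last step, this also uses $G_\sigma\le0$.

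**The switch.** Since $\xi\in Q_{d,j}$, the function $G_\sigma$ equals $q_{\sigma d}$ near $x:=E_\sigma(\xi)$. By (7.5) and (7.7), the next iterate is
$$x^+=S_{\sigma d}\big(A_1^{-1}(\xi-d)\big)=S_{\sigma d}\big(A_{j+1}^{-1}(v-v_{\sigma d})\big),$$
which is the start of the next passage. This step has length $O(\delta_j)$.

To compare $F_v(x)$ with $F_v(x^+)$, use (7.6) for $\sigma$ and for $\sigma d$. The function $\ell_\sigma-\langle v,\cdot\rangle$ has gradient $O(\rho_j)$, so it changes by $O(\varepsilon_j)$. The difference $\ell_{\sigma d}-\ell_\sigma$ and all other terms not containing $H$ are also $O(\varepsilon_j)$. Hence
$$F_v(x)-F_v(x^+)=H(\varepsilon_j-\varepsilon_{j+1})+O(\varepsilon_j),\qquad\|x^+-x\|^2=O(\varepsilon_j),$$
with constants independent of $H$. Since $\varepsilon_{j+1}\le\varepsilon_j/2$, one large value of $H$ ensures (7.1) for all $j$ and all $v\in V$.

**Accumulation points.** By induction, gradient descent started from $S_\emptyset(v)=v$ performs all the passages. The cubes $Y_{d_1\cdots d_j}$ shrink to a point $y_\infty$. During passage $j$, the variable $t$ moves monotonically from $o_j+O(\delta_j)$ to $o_{j+1}+O(\delta_j)$ in steps of length $O(\delta_j)$. The set of accumulation points is therefore $[0,1]\times\{y_\infty\}$.

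**Initialization.** All these iterates lie in a compact subset of $I\times\mathbb R^{n-1}$ that does not depend on $v$. Let $U$ be an open ball at positive distance from that set. With smooth cutoffs, define a compactly supported $f$ satisfying (H$_\gamma$) that equals $F$ near the compact set and equals $\frac12\|x\|^2+H'$ on $U$. For $x_0\in U$, the first step gives $x_1=x_0-(x_0-v)=v$. It satisfies (7.1) if the constant $H'$ is large enough. This proves the first paragraph of Theorem 1.3.

**Attaining the dimension.** No step is zero, so the gradient never vanishes at an iterate. By (1.2), each sequence is generated by PGD with $C=\mathbb R^n$ and initial step size $\alpha$, without any backtracking. Thus $V\subseteq\mathcal X(f,\mathbb R^n)$.

Take such examples for a sequence $s_k\uparrow s_*$. Translate them so that their supports and iterates lie in disjoint open balls forming a locally finite family. A translation of $f$ translates the iterates and leaves the tilts unchanged. The sum of the translated functions satisfies (H$_\gamma$), and its exceptional set has dimension at least $s_*$. Theorem 1.2 gives equality. ∎

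## 8. Conclusion

For $n\ge2$, over all closed sets and all functions satisfying (H$_\gamma$), the largest possible dimension of the exceptional set of PGD is $\min\{n,2(n-1)/(1+\gamma)\}$. The worst case occurs without constraints, so an irregular feasible set does not increase it. For functions that are only continuously differentiable, almost every tilt is guaranteed to make all bounded sequences converge if and only if $n\le2$.

Two questions remain open. First, can the exceptional set have positive measure when $n\ge3$ and $\gamma=1-2/n$? At this exponent, the powers of $\delta$ in Proposition 5.2 cancel and the estimate gives no information.

Second, the examples of section 7 depend on the exact value of the step size. If the initial step sizes are drawn at random as well as the tilt, do bounded sequences converge almost surely below the threshold?
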